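\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\be}{\boldsymbol\eta}
\newcommand{\I}{\mathcal I}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{\bf Efficient synthesis of aggregate survival data\\ without proportional hazards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the efficiency of aggregate data (AD) relative to individual participant data (IPD) in random-effects meta-analysis of time-to-event endpoints. The setting is the multilevel model of Fu et al.\ (2022), which combines reconstructed survival data, hazard ratios and survival rates. They obtained equivalence with IPD for $K=o(n^{1/2})$ studies of size $n$, under a condition met by constant hazard ratios. We construct an estimator that needs neither restriction, provided that the studies share an unknown dropout distribution and the number of reconstructed patients is of larger order than $K$. For every time-varying hazard ratio in the model, it attains the IPD efficiency bound when each reported hazard ratio comes with its standard error and the total number of events. Without the event count, we find the exact efficiency bound for reports of finite precision and attain it. The bound equals that of IPD on an explicit neighborhood of proportional hazards if there is early dropout. If there is no dropout and the hazard ratio is monotone, it equals that of IPD only under proportional hazards.
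\end{abstract}

\section{Introduction}

Decisions about a treatment often rest on survival results from many trials. Individual participant data (IPD) are seldom shared, so a meta-analysis must usually work from the aggregate data (AD) in trial reports. It is therefore important to know how much precision this costs.

Fu et al.\ (2022) proposed the meta-analysis of reconstructed survival data (MARS). It joins data recovered from Kaplan--Meier (KM) curves (Guyot et al.\ 2012), reported hazard ratios (HRs) and reported survival rates in one piecewise exponential model. Their first theorem gives consistency. Their second states that, with $K$ studies of average size $n$, MARS has the asymptotic variance of IPD meta-analysis if $Kn^{-1/2}\to0$ and the studies reporting only an HR satisfy a variance condition. They observe that this condition holds when the HR is constant during those studies, and they anticipate a loss otherwise.

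That theorem extends the comparisons of Lin and Zeng (2010), Zeng and Lin (2015) and Chen et al.\ (2020), in which each study reports a likelihood estimate from a correct model. More recent methods allow non-proportional hazards (Owen and Abrams 2026; Hanada 2026), and Hanada proves asymptotic normality around the pseudo-true value of a working model. When all individual data are available, Jiang et al.\ (2022) and Gao et al.\ (2026) give precise asymptotics for generalized linear mixed models, the latter with no restriction on the relative growth of $K$ and $n$.

These results leave three questions open. First, a Cox estimate under non-proportional hazards comes from a wrong model, and it is unclear how much information it retains. Second, reported estimates have small-sample biases that do not average out over studies, and $Kn^{-1/2}\to0$ is a severe way to control them. The application in Fu et al.\ has 64 studies and 8,033 patients, so that $Kn^{-1/2}\approx5.7$. Last, survival rates are absent from their comparison with IPD.

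Our main contribution is to answer these questions, treating each report as the statistic that the study actually computes. We obtain the AD efficiency bound and an estimator that attains it, with no relation between $K$ and $n$. We then show that two survival rates, or an HR with its standard error and the event count, are asymptotically as useful as the patient records, however the HR varies over time. These results assume a common unknown dropout distribution. For arbitrary study-specific dropout, we show that under proportional hazards the range $K=o(n^{1/2})$ can be enlarged to $K=o(n^2)$.

Section 2 gives a motivating example. Section 3 describes the model and the estimator, Section 4 states their asymptotic properties, and Section 5 discusses limitations. Conditions and proofs are in the appendices.

\section{Motivating example: crossing hazards}

Consider two-year trials with a constant baseline hazard and no dropout. In trial $k$, let the log HR be $\mu_k-1$ in the first year and $\mu_k+1$ in the second. MARS centers a reported log HR at the time average, which is $\mu_k$. The Cox estimate converges instead to the root of its expected score (Struthers and Kalbfleisch 1986). By equation (\ref{eq:root}) below, this root tends to $\mu_k+\log\cosh1\approx\mu_k+0.43$ as the baseline hazard tends to zero, and to $\mu_k-1$ as it tends to infinity.

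Thus a reported HR mixes the treatment effect of a trial with its baseline risk, even if the trial is very large. A second number is needed to separate them. We use the standard error and the event count for this purpose, so they enter the analysis as outcomes.

\section{Model for survival AD meta-analysis}

\subsection{Reconstructed survival data}

Fix intervals $I_j=(t_{j-1},t_j]$, where $0=t_0<\dots<t_J$. As in MARS, the hazard in arm $x\in\{0,1\}$ of study $k$ is
\begin{equation}\label{eq:model}
h_x(t)=\exp\{\eta_j+\alpha_k+(\beta_j+\mu_k)x\},\qquad t\in I_j,
\end{equation}
with independent $\alpha_k\sim N(0,\sigma_\alpha^2)$ and $\mu_k\sim N(0,\sigma_\mu^2)$. The targets are $\bb=(\beta_j)$ and $\be=(\eta_j)$. Study $k$ has $n_k$ patients, each assigned to arm 1 with probability $\pi_k$. A patient is censored at the study duration $T_k$ or at an earlier dropout time, which has unknown survival function $G$. From now on $n=\min_kn_k$.

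We divide the parameters into a \emph{level} $\psi$ and a \emph{shape} $\gamma$:
\[
\psi=(\eta_1,\beta_1,\sigma_\alpha,\sigma_\mu)^T,\qquad \gamma_{xj}=\eta_j-\eta_1+x(\beta_j-\beta_1).
\]
Put $b_k=(a_k,m_k)=(\eta_1+\alpha_k,\beta_1+\mu_k)$. The hazard is then $\exp(a_k+xm_k+\gamma_{xj})$, and $\psi$ enters only through the normal law of $b_k$. Write $\nu=(\gamma,G)$, with the supremum norm on $G$.

Studies with reconstructed data are of \emph{type I}. We estimate $\nu$ from the type I studies with $T_k=t_J$, whose total number of patients is denoted by $N$. Let $O^{xj}_{ki}$ and $E^{xj}_{ki}$ be the event indicator and the time at risk of patient $i$ in $I_j$, both set to zero if the patient is not in arm $x$. In the manner of Mantel and Haenszel (1959), define
\begin{equation}\label{eq:shape}
\hat\gamma_{xj}=\log\frac{\sum_k(n_k-1)^{-1}\sum_{i\ne i'}O^{xj}_{ki}E^{x1}_{ki'}}{\sum_k(n_k-1)^{-1}\sum_{i\ne i'}E^{xj}_{ki}O^{x1}_{ki'}},
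\end{equation}
projected on the parameter set, and chosen arbitrarily there if undefined. Let $\hat\Lambda_C$ be the pooled Nelson--Aalen estimator for dropout. Take $\hat G$ in the class $\mathcal G$ of Appendix A, with distance from $\exp(-\hat\Lambda_C)$ within $1/N$ of the infimum over $\mathcal G$.

\subsection{Supplemental survival data}

Each study has a known \emph{design} $d_k$, consisting of its type, $\pi_k$, $T_k$ and a landmark time $\tau_k\le T_k$. It supplies a \emph{report} $R_k$. We write $\rho_d(b)$ for the large-sample limit of the report at design $d$ and study effect $b$. Omitting $k$, let $H_x(t)=\int_0^th_x$, $s_0=(1-\pi)e^{-H_0}$ and $s_1=\pi e^{-H_1}$.

\subsubsection{Hazard ratios (type II and type II$^+$ data)}

With $Y_x(t)$ the number at risk in arm $x$, the Cox score and information are
\[
\hat U(\theta)=\frac1{n_k}\sum_{\rm events}(X_i-\hat q),\qquad
\hat V(\theta)=\frac1{n_k}\sum_{\rm events}\hat q(1-\hat q),\qquad
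\hat q=\frac{Y_1e^\theta}{Y_0+Y_1e^\theta}.
\]
The log HR $\hat\theta$ solves $\hat U=0$, and its usual standard error is $\{n_k\hat V(\hat\theta)\}^{-1/2}$. A \emph{type II} study gives these two numbers, which we record as $R=(\hat\theta,\log\hat V(\hat\theta))$. A \emph{type II$^+$} study also gives the fraction $\hat F$ of its patients with an observed event, pooled over the arms. The report is undefined if there is no root with $\hat V>0$.

With $q=s_1e^\theta/(s_0+s_1e^\theta)$, the population versions are
\begin{equation}\label{eq:UVF}
\begin{gathered}
U=\int_0^TG\{(1-q)s_1h_1-qs_0h_0\}\,dt,\qquad
V=\int_0^TGq(1-q)(s_0h_0+s_1h_1)\,dt,\\
F=\int_0^TG(s_0h_0+s_1h_1)\,dt .
\end{gathered}
\end{equation}
Hence $\rho_d(b)$ is $(\theta,\log V)$ or $(\theta,\log V,F)$, evaluated at the root of $U$.

To represent finite precision, a type II report may carry an added error $\delta_k\xi_k$. Here $\xi_k$ is independent of the data and uniform on $[-\frac12,\frac12]^2$, the $\delta_k\in[0,1]$ are known, and $\max_k\delta_k\to0$. Exact reports have $\delta_k=0$.

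\subsubsection{Survival probabilities (type III data)}

A \emph{type III} study reports the two KM estimates at $\tau$, so $\rho_d(b)=(e^{-H_0(\tau)},e^{-H_1(\tau)})$. We compute the same report for each type I study.

\subsection{Estimation}

We match functions of the reports to their exact finite-sample expectations. This is the idea of indirect inference (Gouri\'eroux et al.\ 1993). The regularized weighting of infinitely many moments follows the idea of Carrasco and Florens (2000).

Pad all reports with zeros to length three, and let $\mathcal D$ be the set of designs. Write $\|g\|_{BL}$ for the sum of the supremum and the Lipschitz constant of a function $g$. Choose functions $g_1,g_2,\dots$ whose span is uniformly dense in $C_0(\mathcal D\times\mathbb R^3)$ and such that, for some $r_l>0$,
\begin{equation}\label{eq:features}
g_l(d,r)=0\ \text{ if }|r|_\infty>r_l,\qquad \|g_l\|_{BL}\le2^{-l}e^{-2r_l}.
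\end{equation}
Rescaled tent functions will do. Set $g_l=0$ at undefined reports. Let $Z_k=g(d_k,R_k)\in\ell^2$, where $g=(g_l)$, and let $\bar Z$ be the average of the $Z_k$. Define
\[
M_K(\psi,\nu)=E_{\psi,\nu}\bar Z,\qquad D_K=\partial M_K/\partial\psi,\qquad
\Omega_K=K^{-1}\textstyle\sum_k\Cov_{\psi,\nu}(Z_k).
\]
The pilot estimator $\tilde\psi$ minimizes $\|\bar Z-M_K(\psi,\hat\nu)\|$. With $\lambda=K^{-1/8}+(K/N)^{1/2}$, put
\[
W=(\Omega_K+\lambda\,\Id)^{-1},\qquad \mathcal H=D_K^*WD_K,\qquad B=\mathcal H^{-1}D_K^*W,\qquad \Sigma=B\Omega_KB^*,
\]
where $*$ denotes the adjoint. A hat on these operators means evaluation at $(\tilde\psi,\hat\nu)$. The final estimator is
\begin{equation}\label{eq:onestep}
\hat\psi=\tilde\psi+\hat B\{\bar Z-M_K(\tilde\psi,\hat\nu)\},
\end{equation}
with $\hat\psi=\tilde\psi$ if $\hat{\mathcal H}$ is singular. Combining $\hat\gamma$ with $\tilde\psi$ or $\hat\psi$ gives $(\tilde\bb,\tilde\be)$ or $(\hat\bb,\hat\be)$.

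\section{Asymptotic properties}

Throughout, $K\to\infty$ and $n\to\infty$. No relation between them is assumed unless stated.

\subsection{Consistency}

\begin{theorem}\label{th:1}
Under conditions (a)--(e) of Appendix A,
\[
|\tilde\bb-\bb|+|\tilde\be-\be|=O_p(K^{-1/2}+N^{-1/2}).
\]
\end{theorem}

One reconstructed study with full follow-up therefore suffices for consistency, even if every other study reports a Cox estimate from a misspecified model.

\subsection{Relative efficiency}

Let $\zeta(b)$ be the score for $\psi$ in the normal law of $b$. Let $d$ be independent of $b$ and follow the limiting distribution $Q$ of the designs. Define
\[
\ell=E\{\zeta(b)\mid d,\rho_d(b)\},\qquad \I=\Var(\ell),\qquad
\I_0=\Var(\zeta)=\operatorname{diag}(\sigma_\alpha^{-2},\sigma_\mu^{-2},2\sigma_\alpha^{-2},2\sigma_\mu^{-2}).
\]
We will show that $\I$ is nonsingular, and we put $\sigma^2_{AD}=(\I^{-1})_{22}$. An estimator is \emph{regular} if its $\sqrt K$-scaled error has a limit law that is unchanged by perturbations of the parameters of order $K^{-1/2}$. A regular estimator is \emph{efficient} if its limit law is a convolution factor of that of every regular estimator based on the same data.

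\begin{theorem}\label{th:2}
Assume (a)--(e) and $N/K\to\infty$.
\begin{enumerate}
\item We have $\hat\Sigma^{-1/2}\sqrt K(\hat\psi-\psi)\to N(0,\Id)$ in distribution, and
$\I_0^{-1}-o_p(1)\le\hat\Sigma\le\I^{-1}+o_p(1)$.
\item If $\I=\I_0$, or if the precision condition (f) holds, then $(\hat\bb,\hat\be)$ is efficient for the AD, and
\[
\sqrt K(\hat\bb-\bb)\to N(0,\sigma_{AD}^2\mathbf 1\mathbf 1^T).
\]
The efficient limit with IPD from all studies is obtained by replacing $\I$ with $\I_0$. The asymptotic relative efficiency for $\bb$ is thus $\sigma_\mu^2/\sigma_{AD}^2$.
\item If type II studies have limiting share $p<1$ and $\omega=\max_j\beta_j-\min_j\beta_j$, then
\[
1\le\frac{\sigma_{AD}^2}{\sigma_\mu^2}\le1+\frac p{1-p}\min\Big\{1,\frac{\omega^2}{4\sigma_\mu^2}\Big\}.
\]
\end{enumerate}
\end{theorem}

If a fixed fraction of the studies are reconstructed with full follow-up, then $N/K\to\infty$ however fast $K$ grows. A single such study suffices when $K=o(n)$. The condition cannot be omitted. For example, let all other studies report survival rates at $t_1$. Only $N$ patients then carry information on $\beta_J-\beta_1$, whereas the IPD limit requires an error of $o_p(K^{-1/2})$ for this contrast.

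We next ask when nothing is lost. For a design of duration $T$, let $\omega_d$ be the range of $\{\beta_j:t_{j-1}<T\}$, and let
\[
\kappa_d=\inf_{t_1\le t\le T}\frac{\int_0^tH_0\,d(1-G)}{G(t)H_0(t)}.
\]
This number does not depend on $b$, and it is positive whenever $G(t_1)<1$.

\begin{theorem}\label{th:3}
Assume (a)--(e).
\begin{enumerate}
\item If $Q$-almost every type II design satisfies
\begin{equation}\label{eq:near}
5\omega_d\le\min(1,\kappa_d),
\end{equation}
then $\I=\I_0$. Nothing is required of the designs of types I, II$^+$ and III.
\item Suppose that $G\equiv1$ and $\beta_j$ is monotone in $j$. Then $\sigma_{AD}=\sigma_\mu$ if and only if $\omega_d=0$ for $Q$-almost every type II design.
\end{enumerate}
\end{theorem}

Proportional hazards during follow-up is the case $\omega_d=0$ of (\ref{eq:near}). Part 1 enlarges it to a neighborhood when there is early dropout. Part 2 shows that some restriction is unavoidable if only the HR and its standard error are given. Adding the event count removes the restriction altogether.

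\begin{corollary}
Assume (a)--(e) and $N/K\to\infty$, and let every study be of type I, II$^+$ or III. Then, for every $\bb$ and every relative growth of $K$ and $n$, $(\hat\bb,\hat\be)$ attains the IPD efficiency bound. So do the plug-in estimators of survival probabilities and restricted mean survival times.
\end{corollary}

Finally, we return to proportional hazards and drop the common dropout distribution. Let $\check\theta_k$ be the Cox estimate of study $k$, computed for type I after censoring at $t_1$. Replace it by zero if it is undefined or exceeds $\log n_k$ in absolute value. Put $\check\beta_j=K^{-1}\sum_k\check\theta_k+\hat\gamma_{1j}-\hat\gamma_{0j}$.

\begin{theorem}\label{th:4}
Assume (a)--(e), except that each arm of each study may have its own unknown dropout distribution in $\mathcal G$. Let every study be of type I, or of type II with an exact report and $\omega_{d_k}=0$. If $K=o(n^2)$ and $N/K\to\infty$, then
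$\sqrt K(\check\bb-\bb)\to N(0,\sigma_\mu^2\mathbf 1\mathbf 1^T)$.
\end{theorem}

\section{Discussion}

The two kinds of AD have different roles. Reconstructed data determine the shape of the hazards. Given the shape, a large study contributes at first order only through its two random effects, and any of the reports considered here that determines them is as good as its IPD. Two survival rates always do so, as do an HR and an event count. This is a reason to extract both kinds of summary in a systematic review.

The results have limitations. They concern the estimators defined here, and we make no claim about the MARS posterior. They assume model (\ref{eq:model}), exact reconstruction, and reporting formats chosen independently of the outcomes. Efficiency is measured on the scale $K^{-1/2}$; the contrasts $\beta_j-\beta_{j'}$ converge faster, and on their own scale IPD can still be better. When $\I\ne\I_0$, our lower bound needs condition (f). We have not studied finite-sample performance or the numerical evaluation of the expectations in (\ref{eq:onestep}). The efficiency bound under both non-proportional hazards and study-specific dropout remains open.

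\appendix
\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Regularity conditions}

Fix a small $c_0>0$. Let $\mathcal G$ be the convex class of continuous nonincreasing functions on $[0,t_J]$ with $G(0)=1$ and $G(t_J)\ge c_0$. Designs and sample sizes are known and nonrandom, and may depend on $K$.

\begin{enumerate}
\item[(a)] Studies are independent. Given $b_k$, the patients of study $k$ are independent and identically distributed under (\ref{eq:model}). Type I data equal the censored patient records.
\item[(b)] Dropout is independent of the arm, the event time and the study effects, with survival function $G\in\mathcal G$.
\item[(c)] $\psi$ is interior to a known compact rectangle in $\mathbb R^2\times(0,\infty)^2$, and $\gamma$ lies in a known compact rectangle.
\item[(d)] The set $\mathcal D$ is given by $c_0\le\pi\le1-c_0$, $t_1\le T\le t_J$ and $c_0\le\tau\le T$, with type as a discrete coordinate. The empirical distribution of the designs converges weakly to $Q$.
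\item[(e)] $K\to\infty$, $n\to\infty$, and at least one type I study has $T_k=t_J$.
\item[(f)] The type II designs lie in a fixed finite set, and $\delta_k\sqrt{n_k}$ is bounded away from zero over the type II studies.
\end{enumerate}

Condition (f) is used only in Theorem \ref{th:2}(2). It permits a reporting error that is an arbitrarily small fixed multiple of the sampling scale $n_k^{-1/2}$. Below, $c$ and $C$ denote positive constants that do not depend on $K$ or the $n_k$.

\section{Auxiliary results}

\begin{lemma}\label{lem:nu}
$\|\hat\nu-\nu\|=O_p(N^{-1/2})$, uniformly in the parameters. The bound for $\hat\gamma$ also holds with the dropout allowed in Theorem \ref{th:4}.
\end{lemma}

\begin{proof}
By Markov's inequality, with probability at least $1-2P(|b|>r)$, at least half of the $N$ patients belong to studies with $|b_k|\le r$. Condition on study effects with this property.

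We have $E\,O^{xj}_{ki}=e^{a_k+xm_k+\gamma_{xj}}E\,E^{xj}_{ki}$, and distinct patients are independent. After division by $N$, the numerator in (\ref{eq:shape}) therefore has mean exactly $e^{\gamma_{xj}}$ times that of the denominator. The latter mean is at least some $c(r)>0$. Both are averages, with weights $n_k/N$, of independent $U$-statistics with bounded kernels, so their variances are $O(1/N)$. This gives the rate for $\hat\gamma$.

The pooled number at risk $Y$ exceeds $c'(r)N$ throughout $[0,t_J]$ with probability tending to one. Let $\Lambda_C=-\log G$. Stopped when $Y$ falls below that level, $\hat\Lambda_C-\Lambda_C$ is a martingale with predictable variation $\int d\Lambda_C/Y=O(1/N)$. Doob's inequality gives the rate for $\exp(-\hat\Lambda_C)$, and the triangle inequality gives it for $\hat G$. Now take $r$ large.
\end{proof}

The next lemma is the reason that no relation between $K$ and $n$ is needed. A study of size $n_k$ can detect changes in $\nu$ of order $n_k^{-1/2}$, but the expectations we use are Lipschitz in $\nu$ with a constant free of $n_k$.

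\begin{lemma}\label{lem:lip}
$M_K$, $D_K$ and $\Omega_K$ are bounded and Lipschitz in $(\psi,\nu)$, uniformly in $K$, the designs and the sample sizes.
\end{lemma}

\begin{proof}
Fix a study and its $\xi$, and put $\phi=g_l(d,R)$. Suppose that the patients are independent and identically distributed, with dropout in $\mathcal G$ and event hazards at most $\bar h$. Fix the arm $x$ and event time $t$ of patient 1. Let $\mathrm{TV}(\phi)$ be the total variation of $\phi$ as this patient's dropout time runs over $[0,t_J]$. We claim that
\begin{equation}\label{eq:TV}
E\,\mathrm{TV}(\phi)\le C2^{-l}(1+\bar h)/n_k .
\end{equation}
The report changes only when the dropout time passes $t$ or an earlier observed event of another patient.

\emph{Cox reports.} We have $\hat U'=-\hat V$ and $|\hat V'|\le\hat V\le1/4$. Consider two data sets for which $\hat U$, $\hat V$ and $\hat F$ differ by at most $\epsilon$ on $|\theta|\le r_l+2$. If $\phi\ne0$ for one of them, then its $\hat V$ is at least $e^{-r_l-2}$ within distance 1 of its root. For $\epsilon\le e^{-r_l-2}/2$, the other data set then has a root within $e^{r_l+2}\epsilon$, and the two values of $\log\hat V$ at the roots differ by at most $3e^{r_l+2}\epsilon$. For larger $\epsilon$ we use the supremum of $g_l$. In all cases $\phi$ changes by at most $Ce^{r_l}\|g_l\|_{BL}\,\epsilon$.

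Adding a patient to a risk set of $Y$ others changes $\hat q$ by at most $e^{|\theta|}/Y$. Adding the event at $t$ changes $\hat U$, $\hat V$ and $\hat F$ by at most $1/n_k$. Hence
\[
\mathrm{TV}(\phi)\le Ce^{2r_l}\|g_l\|_{BL}\Big(1+\sum1/Y\Big)\Big/n_k,
\]
where the sum is over the events of the other patients. The compensator of this sum is at most $\bar ht_J$. With (\ref{eq:features}), this proves (\ref{eq:TV}).

\emph{KM reports.} Let $Y(u)$ count the other patients at risk in arm $x$, and put
\[
A(u)=\frac1{Y(u)+1}\prod_{u'<u}\Big\{1-\frac1{Y(u')+1}\Big\},
\]
with the product over their observed events. Passing such an event at $u$ changes the KM estimate by at most $A(u)/Y(u)$. Passing $t\le\tau$ changes it by at most $A(t)$. The process $A$ is unchanged at events. It increases by $A/Y$ at dropouts, which have intensity $Y\,d\Lambda_C$. Thus $EA(u)\le EA(0)+\int_0^uEA\,d\Lambda_C$ for $u\le T$, and Gronwall's inequality gives $EA(u)\le EA(0)/c_0$. Since $Y(0)$ is binomial, $EA(0)\le1/(c_0n_k)$. Finally, $E\sum A/Y\le\bar h\int_0^\tau EA\,du$. This proves (\ref{eq:TV}).

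\emph{Changing $\nu$.} Fix $b$, so that we may take $\bar h=Ce^{|a|+|m|}$. Along the segment from $G$ to $\bar G\in\mathcal G$, the derivative of $E\phi$ is $n_k$ times the integral of $E(\phi\mid\text{dropout time of patient 1})$ against the difference of the two dropout laws, both capped at $t_J$. Integration by parts and (\ref{eq:TV}) bound it by $C2^{-l}(1+\bar h)\|\bar G-G\|_\infty$.

To change $\gamma$ to $\bar\gamma$, take the segment between the two laws of the arm and event time. Hazards remain at most $\bar h$ along it. On $[0,t_J]$ the two laws differ in total variation by at most $C\bar h|\bar\gamma-\gamma|$. A patient who drops out at time zero has no effect on the report, so (\ref{eq:TV}) also bounds the oscillation of $E(\phi\mid x,t)$, up to a factor 2. Altogether,
\[
|E_{\bar\nu}(\phi\mid b)-E_\nu(\phi\mid b)|\le C2^{-l}e^{C|b|}\|\bar\nu-\nu\|.
\]
The product rule for total variation gives the same bound for $g_lg_{l'}$, with $2^{-l-l'}$ in place of $2^{-l}$. By (c), $e^{C|b|}$ has uniformly bounded integrals against the normal density of $b$ and the absolute values of its first two derivatives in $\psi$. Integrating over $b$ and summing over $l,l'$ completes the proof.
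\end{proof}

\begin{lemma}\label{lem:lim}
Let $Z=g(d,\rho_d(b))$ with $d\sim Q$. Then $M_K\to M=EZ$ and $D_K\to D=E(Z\zeta^T)$, uniformly in $\psi$. For each $f\in\ell^2$, $\langle f,\Omega_Kf\rangle\to E\Var(\langle f,Z\rangle\mid d)$.
\end{lemma}

\begin{proof}
Fix $b$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the normalized at-risk and event-count processes of each arm converge to their means, uniformly in time and in $d$. The at-risk means are bounded away from zero on $[0,T]$. Integration by parts gives convergence of the KM estimates, of $\hat F$, and of $\hat U$ and $\hat V$ on compact sets of $\theta$. Since $\partial U/\partial\theta=-V<0$, we obtain $R-\rho_d(b)\to0$ in probability, uniformly in $d$. Moreover, $\rho_d(b)$ is continuous in $(d,b)$. Condition (d) and dominated convergence give the limits, and Lemma \ref{lem:lip} gives uniformity.
\end{proof}

\begin{lemma}\label{lem:geo}
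Fix $\nu$ and $d$.
\begin{enumerate}
\item[(i)] The map $\rho_d$ is injective for types I, II$^+$ and III, and for type II under (\ref{eq:near}).
\item[(ii)] There is always a nonempty open set of points $b$ such that $b$ is the only preimage of $\rho_d(b)$. For type II, $\rho_d(b)$ has a density on $\mathbb R^2$.
\item[(iii)] For type II with $G\equiv1$, monotone $\beta_j$ and $\omega_d>0$, the coordinate $m$ is not almost everywhere equal to a function of $\rho_d(b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For types I and III the report determines $H_0(\tau)$ and $H_1(\tau)$, and hence $b$. We turn to Cox reports and write $\omega=\omega_d$.

\emph{Step 1: derivatives.} Put
\[
w=qs_0=e^\theta(1-q)s_1,\qquad z=Gq(1-q)(s_0+s_1),\qquad \Delta=H_1h_0-H_0h_1 .
\]
Differentiation in time gives $q'=(h_0-h_1)q(1-q)$. Therefore
\begin{equation}\label{eq:w}
-w'=w\{qh_0+(1-q)h_1\},\qquad z=Gw(1-q+qe^{-\theta}).
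\end{equation}
Also,
\begin{equation}\label{eq:root}
U=\int_0^TGw\,(e^{-\theta}h_1-h_0)\,dt .
\end{equation}
So $U$ has a unique root in $\theta$. At the root, $|m-\theta|\le\omega$, and both $e^{-\theta}h_1/h_0$ and $e^{-\theta}H_1/H_0$ lie in $[e^{-\omega},e^\omega]$.

Let $\Pi$ be the law of the minimum of $T$ and the dropout time. Each of $U,V,F$ has the form
\[
\Phi=\int\!\!\int_0^u\{\varphi_0(q)s_0h_0+\varphi_1(q)s_1h_1\}\,dt\,\Pi(du),
\]
where $\varphi_0$ and $\varphi_1$ have a common derivative $\varphi'$, equal to $-1$, $1-2q$ and $0$ respectively. Use the coordinates $a_0=a$ and $a_1=a+m$, with $\theta$ held fixed. Then $\partial(s_xh_x)/\partial a_x=(s_xH_x)'$ and $\partial q/\partial a_x=(-1)^xH_xq(1-q)$. One integration by parts gives
\begin{equation}\label{eq:der}
\frac{\partial\Phi}{\partial a_x}=\int\varphi_x(q)s_xH_x\,d\Pi+(-1)^x\int_0^T\varphi'(q)\,zH_xh_{1-x}\,dt .
\end{equation}

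\emph{Step 2: type II$^+$.} By (\ref{eq:der}), $F$ is strictly increasing in both $a_0$ and $a_1$, while $U$ is strictly decreasing in $a_0$ and strictly increasing in $a_1$. Two distinct points with the same $F$ have $a_0$ and $a_1$ ordered in opposite directions. Their values of $U$ then differ at every $\theta$, so their roots differ. This proves (i) for type II$^+$.

\emph{Step 3: level curves.} Return to the coordinates $(a,m)$, with subscripts for partial derivatives. From (\ref{eq:der}),
\begin{align*}
U_m&=\int(1-q)s_1H_1\,d\Pi+\int_0^TzH_1h_0\,dt,\\
V_m&=\int q(1-q)s_1H_1\,d\Pi-\int_0^T(1-2q)zH_1h_0\,dt,\\
U_a&=\int w(e^{-\theta}H_1-H_0)\,d\Pi+\int_0^Tz\Delta\,dt,\\
V_a&=\int w\{qe^{-\theta}H_1+(1-q)H_0\}\,d\Pi-\int_0^T(1-2q)z\Delta\,dt .
\end{align*}
In particular, $U_m>0$ and $|V_m|\le U_m$. Together with (\ref{eq:root}), this shows that $U=0$ has a unique solution $m=m_\theta(a)$, and that $(a,\theta)\mapsto(a,m_\theta(a))$ is a diffeomorphism of $\mathbb R^2$. Let $v_\theta(a)$ be the value of $V$ at this solution. The type II report has limit $(\theta,\log v_\theta(a))$, and
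\begin{equation}\label{eq:vprime}
v_\theta'(a)=V_a-U_aV_m/U_m\ge V_a-|U_a| .
\end{equation}
The following two facts hold uniformly for bounded $\theta$:
\begin{equation}\label{eq:ends}
v_\theta(a)\to0\ \text{ as }a\to-\infty,\qquad \inf_{a\ge a_-}v_\theta(a)>0\ \text{ for each }a_- .
\end{equation}
The first holds because $h_x=O(e^a)$. For the second, restrict the integral defining $V$ to $t\le t_1e^{a_--a}$, where both $H_x$ are bounded.

\emph{Step 4: type II under (\ref{eq:near}).} We have $\Delta=0$ on $I_1$ and $|\Delta|\le(e^\omega-1)H_0h_1$ on $(0,T]$. By (\ref{eq:w}), $zh_1\le e^\omega G(-w')$ at the root. Put
\[
P_1=\int wH_0\,d\Pi>0,\qquad P_2=\int_{t_1}^TGH_0(-w')\,dt .
\]
The formulas of Step 3 give, for $\omega\le1/5$,
\[
V_a-|U_a|\ge(e^{-\omega}-e^\omega+1)P_1-2e^\omega(e^\omega-1)P_2\ge0.59P_1-2.71\,\omega P_2 .
\]
Since $w(u)\ge\int_{u\vee t_1}^T(-w')\,dt$, Fubini's theorem yields $P_1\ge\kappa_dP_2\ge5\omega P_2$. Hence $v_\theta'>0$ everywhere, which completes (i).

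\emph{Step 5: part (ii).} Let $a\to-\infty$ along the level curves with $|\theta|\le1$. Then $w=w(0)+O(e^a)$ and $\Delta=O(e^{2a})$. Because $\int H_x\,d\Pi=\int_0^TGh_x\,dt$, comparison with (\ref{eq:root}) gives $U_a=U+O(e^{2a})=O(e^{2a})$, while $V_a\ge ce^a$. So $v_\theta'>0$ on some half-line $a\le a_-$, uniformly in $|\theta|\le1$. By (\ref{eq:ends}), every point with $|\theta|<1$ and $a$ sufficiently negative is the only preimage of its report.

For every $\theta$, the function $v_\theta$ is real analytic by the analytic implicit function theorem, and it is nonconstant by (\ref{eq:ends}). The Jacobian of $\rho_d$ is therefore nonzero almost everywhere, so $\rho_d(b)$ has a density.

\emph{Step 6: part (iii).} Exchanging the arms if necessary, assume that $\beta_j$ is nondecreasing. Then $\Delta$ equals $e^{2a+m}$ times a fixed nonpositive function that is not almost everywhere zero. Fix $\theta<-\omega-1$, and let $a\to\infty$ along the level curve.

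Since $h_1\le h_0/e$, we have $q\to1$ uniformly on $[t_1,T]$. By (\ref{eq:w}), $z\ge w\ge w(T)$, so $P_3=\int_0^Tz|\Delta|\,dt\ge ce^{2a}w(T)$. Here $\Pi$ is the point mass at $T$, and the $\Pi$-integrals in $U_a$ and $V_a$ are $O(e^aw(T))=o(P_3)$. Thus $U_a$ and $V_a$ both equal $-P_3\{1+o(1)\}$.

Next, $U_m\le C$, because $s_1H_1\le1$, $z\le\exp(-ce^at)$ and $H_1h_0\le Ce^{2a}t$. Restricting to $t\le e^{-a}$ shows that
\[
U_m-V_m\ge2\int_0^T(1-q)zH_1h_0\,dt\ge c .
\]
By (\ref{eq:vprime}), $v_\theta'=-P_3\{1-V_m/U_m+o(1)\}$, which is negative on some half-line $[a_*,\infty)$. By (\ref{eq:ends}), there is a compact interval $S$ with $v_\theta(S)\supset v_\theta([a_*,\infty))$.

Equation (\ref{eq:root}) shows that $m_\theta(a)<\theta$ for all $a$. It also shows that $m_\theta(a)\to\theta$ as $a\to\infty$, since $\int_{I_1}wh_0\ge c$ and $\int_{t_1}^Twh_0\le s_0(t_1)\to0$. Choose $a^*\ge a_*$ so that $m_\theta>\max_Sm_\theta$ on $[a^*,\infty)$.

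Suppose that $m_\theta$ is a function of $v_\theta$ outside a null set $S_0$. The set $v_\theta(S_0)$ is null, because $v_\theta$ is continuously differentiable. Pick a value in the nondegenerate interval $v_\theta([a^*,\infty))$ but outside $v_\theta(S_0)$. It has one preimage in $S$ and one in $[a^*,\infty)$, and $m_\theta$ differs at these points. This is a contradiction. The argument applies to every $\theta<-\omega-1$, so Fubini's theorem gives (iii).
\end{proof}

Let $\ell_k$ be the conditional expectation of $\zeta(b_k)$ given all data available from study $k$. It is the score of that study for $\psi$. Put $\mathcal J_K=K^{-1}\sum_k\Var(\ell_k)$, so that $\mathcal J_K\le\I_0$.

\begin{lemma}\label{lem:info}
Under (a)--(f), $\mathcal J_K\le\I+o(1)$.
\end{lemma}

\begin{proof}
A study of type I, II$^+$ or III has information at most $\I_0$. By Lemma \ref{lem:geo}(i), this is also the contribution of its design to $\I$. By (d) and (f), it remains to treat one fixed type II design. Let $y(b)$ be a component of $\zeta-E(\zeta\mid\rho_d)$. It suffices to prove
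\begin{equation}\label{eq:noleak}
E\,|E(y\mid R)|\to0 .
\end{equation}
Indeed, $y$ has a fourth moment, so the convergence then holds in $L^2$. It follows that $\ell_k=E\{E(\zeta\mid\rho_d)\mid R\}+o_{L^2}(1)$, and conditional expectation reduces variance.

Along a subsequence, $\delta_k\sqrt{n_k}$ has a limit in $(0,\infty]$. Given $b$, the error of the exact report, multiplied by $\sqrt{n_k}$, converges in law. To see this, apply Donsker's theorem to the at-risk and event-count processes, apply the delta method for Stieltjes integrals to $\hat U$ and $\hat V$ (van der Vaart and Wellner 1996, Section 3.9), and expand in $\theta$ using $V>0$. Convolution with the density of $\xi$ turns weak convergence into convergence in total variation. Thus the conditional law of $\{R-\rho_d(b)\}/\delta_k$ converges in total variation to some density $p_b$.

Fix $\epsilon>0$. Since $L^1$ is separable, we can partition the plane into countably many Borel sets $S_i$ on which $p_b$ is within $\epsilon$ of a fixed density $p_i$. By Lemma \ref{lem:geo}(ii), the signed measure $E(y1_{S_i};\rho_d(b)\in\cdot)$ has a density $f_i$. We have $\sum_i\|f_i\|_1\le E|y|$, and $\sum_if_i=0$ because $E(y\mid\rho_d)=0$. The left side of (\ref{eq:noleak}) is the total variation norm of $E(y;R\in\cdot)$, which is at most
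\[
\Big\|\sum_if_i*\{\delta_k^{-2}p_i(\cdot/\delta_k)\}\Big\|_1+\epsilon E|y|+o(1).
\]
As $\delta_k\to0$, each convolution tends to $f_i$ in $L^1$. The first term therefore vanishes by dominated convergence. Let $\epsilon\to0$.
\end{proof}

\section{Proofs of the theorems}

The bounds in Lemmas \ref{lem:nu} and \ref{lem:lip} are uniform. The expansions in the next two proofs therefore remain valid when the data are generated at parameters $(\psi_K,\nu_K)\to(\psi,\nu)$. This gives regularity of the estimator.

\begin{proof}[Proof of Theorem \ref{th:1}]
For a compact subset $S$ of the open set in Lemma \ref{lem:geo}(ii), the event $\{b\in S\}$ equals $\{\rho_d(b)\in\rho_d(S)\}$. Hence the law of $\rho_d(b)$ determines the normal density on an open set, and so determines $\psi$. Likewise, $E(u^T\zeta\mid\rho_d)=0$ forces $u^T\zeta=0$ on that set. The components of $\zeta$ are linearly independent polynomials, so $u=0$. Thus $\I$ is nonsingular. Since the $g_l$ span a dense subspace of $C_0$, both $M(\cdot,\nu)$ and $D$ are injective.

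It follows that, for large $K$ and all $\psi'$,
\[
\|M_K(\psi',\nu)-M_K(\psi,\nu)\|\ge c|\psi'-\psi| .
\]
Near $\psi$ this holds because $D_K\to D$ and $D_K$ is uniformly Lipschitz. Elsewhere it holds by uniform convergence and compactness. By the definition of $\tilde\psi$ and Lemma \ref{lem:lip},
\[
c|\tilde\psi-\psi|\le2\|\bar Z-M_K(\psi,\nu)\|+C\|\hat\nu-\nu\| .
\]
The $Z_k$ are independent with norm at most 1, so the first term is $O_p(K^{-1/2})$. Lemma \ref{lem:nu} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
\emph{Part 1.} For $u\in\mathbb R^4$,
\begin{equation}\label{eq:variational}
u^T\mathcal Hu=\sup_{f\in\ell^2}\big\{2\langle f,D_Ku\rangle-\langle f,\Omega_Kf\rangle-\lambda\|f\|^2\big\}.
\end{equation}
Since $D_K=K^{-1}\sum_k\Cov(Z_k,\ell_k)$, the Cauchy--Schwarz inequality gives $\mathcal H\le\mathcal J_K$. For fixed $f$, put $\phi=\langle f,Z\rangle$. By Lemma \ref{lem:lim} and $\lambda\to0$, the expression in braces has a limit that is at least $2E(\phi\,u^T\ell)-E\phi^2$. Such $\phi$ are dense among the square integrable functions of $(d,\rho_d(b))$, so the supremum of this lower bound is $u^T\I u$. The matrices $\mathcal H$ are bounded, and we conclude that
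\begin{equation}\label{eq:sandwich}
\I-o(1)\le\mathcal H\le\mathcal J_K\le\I_0 .
\end{equation}
We have $BD_K=\Id$ and $\Sigma+\lambda BB^*=\mathcal H^{-1}$. The first identity and Cauchy--Schwarz give $\Sigma\ge\mathcal J_K^{-1}$. Thus
\begin{equation}\label{eq:Sigma}
\mathcal J_K^{-1}\le\Sigma\le\mathcal H^{-1},\qquad \|B\|=O(\lambda^{-1/2}).
\end{equation}

By the preceding proof and Lemmas \ref{lem:nu} and \ref{lem:lip}, the errors in $\hat D_K$ and $\hat\Omega_K$ are $O_p(K^{-1/2})$. Since $\|W\|$ and $\|\hat W\|$ are at most $1/\lambda$, the errors in $\hat W$ and $\hat{\mathcal H}$ are $O_p(\lambda^{-2}K^{-1/2})$. Consequently
\[
\|\hat B-B\|=O_p(\lambda^{-3}K^{-1/2}),\qquad \|\hat\Sigma-\Sigma\|=O_p(\lambda^{-7/2}K^{-1/2}).
\]
Both are $o_p(1)$, because $\lambda\ge K^{-1/8}$. Lemma \ref{lem:lip} also gives
\[
M_K(\tilde\psi,\hat\nu)=M_K(\psi,\nu)+\hat D_K(\tilde\psi-\psi)+O_p(K^{-1}+N^{-1/2}).
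\]
Insert this in (\ref{eq:onestep}) and use $\hat B\hat D_K=\Id$. Since $\lambda\ge(K/N)^{1/2}$ as well, we obtain
\[
\sqrt K(\hat\psi-\psi)=K^{-1/2}\sum_kB(Z_k-EZ_k)+o_p(1).
\]
The sum has covariance $\Sigma$, and its independent terms are uniformly $O((\lambda K)^{-1/2})=o(1)$. Lindeberg's theorem, (\ref{eq:sandwich}) and (\ref{eq:Sigma}) prove part 1.

\emph{Part 2.} In either case $\mathcal J_K\to\I$, by (\ref{eq:sandwich}) and, under (f), Lemma \ref{lem:info}. Hence $\Sigma\to\I^{-1}$. Since $\sqrt K(\hat\gamma-\gamma)\to0$ in probability, the stated limit follows.

For the lower bound, hold $\nu$ fixed. We use the preservation of local asymptotic normality under loss of information (Le Cam and Yang 1988), which is easy to verify here. The likelihood ratio of study $k$ at $\psi+u/\sqrt K$ is the conditional expectation of the normal likelihood ratio for $b_k$. It therefore equals $1+K^{-1/2}u^T\ell_k+e_k$, where $Ee_k=0$ and $Ee_k^2\le C/K^2$. The $\ell_k$ have uniformly bounded fourth moments. Expanding the logarithm shows that the total log likelihood ratio is
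\[
K^{-1/2}\sum_ku^T\ell_k-\tfrac12u^T\I u+o_p(1),\qquad K^{-1/2}\sum_k\ell_k\to N(0,\I).
\]
Under such an expansion, the convolution theorem (van der Vaart and Wellner 1996, Theorem 3.11.2) states that the limit law of a regular estimator of an affine function of $\psi$, with derivative $A$, has $N(0,A\I^{-1}A^T)$ as a convolution factor. For fixed $\nu$, $(\bb,\be)$ is such a function, and our estimator attains this law. For IPD, apply the same result with every study of type I, in which case $\I=\I_0$ by Lemma \ref{lem:geo}(i).

\emph{Part 3.} Put $L=\Id-\I_0^{-1/2}\I\,\I_0^{-1/2}$. Only type II designs contribute to $L$, so $0\le L\le p\,\Id$. Therefore
\[
\Id\le(\Id-L)^{-1}\le\Id+L/(1-p).
\]
The $(2,2)$ entry of $(\Id-L)^{-1}$ is $\sigma_{AD}^2/\sigma_\mu^2$, and $L_{22}=E\Var(m\mid d,\rho_d)/\sigma_\mu^2$. By (\ref{eq:root}), the root $\theta$ confines $m$ to an interval of length at most $\omega$. Hence $L_{22}\le p\min\{1,\omega^2/(4\sigma_\mu^2)\}$.
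\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3} and the corollary]
A continuous injective $\rho_d$ generates the same $\sigma$-field as $b$. Part 1 thus follows from Lemma \ref{lem:geo}(i), and it contains the ``if'' statement of part 2.

For the converse, let $\chi$ be the second component of $\I^{-1}\ell$. We have $m-\beta_1=\sigma_\mu^2\zeta_2$ and $E(\ell\zeta^T)=\I$, so $E\{\chi(m-\beta_1)\}=\sigma_\mu^2$. It follows that
\[
E\{\chi-(m-\beta_1)\}^2=\sigma_{AD}^2-\sigma_\mu^2 .
\]
If this vanishes, then $m$ is almost everywhere a function of $\rho_d(b)$ for $Q$-almost every $d$. By Lemma \ref{lem:geo}(iii), $\omega_d=0$ for $Q$-almost every type II design.

The corollary follows from part 1, Theorem \ref{th:2}(2) and the delta method.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:4}]
Fix a study and condition on $b$. Write $\lesssim$ for inequality up to a factor $Ce^{C|b|}$. The log HR equals $m$ throughout the data used, so $\hat U(m)$ is the terminal value of a martingale and has mean zero. Also,
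\[
\bar v:=E\hat V(m)=\frac1{n_k}E\int\frac{Y_0Y_1h_1}{Y_0+Y_1e^m}\,dt .
\]
For $t\le\min(t_1,1/\bar h)$, where $\bar h=Ce^{|a|+|m|}$, we have $E(Y_0Y_1)\ge cn_k^2$. The denominator is at most $n_ke^{|m|}$. Hence $1/\bar v\lesssim1$.

As in Lemma \ref{lem:lip}, replacing one patient changes $\hat U(m)$ and $\hat V(m)$ by an amount $\lesssim(1+\sum1/Y)/n_k$. The sum is at most $1+\log n_k$. Its second moment is $\lesssim1$, since its compensator and the predictable variation of its martingale part are at most $\bar ht_J$. Put $\epsilon=|\hat U(m)|+|\hat V(m)-\bar v|$. The Efron--Stein and McDiarmid inequalities give, respectively,
\[
E\epsilon^2\lesssim1/n_k,\qquad E\epsilon^4\lesssim(\log n_k)^4/n_k^2 .
\]

Suppose that $\epsilon\le\bar v/10$. The bound $|\hat V'|\le\hat V$ gives $\hat V\ge\bar v/4$ on $[m-1,m+1]$. The root then exists and satisfies $|\hat\theta-m|\le4\epsilon/\bar v<1$. If also $|m|\le\log n_k-1$, Taylor's theorem shows that
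\[
e_k:=\check\theta_k-m-\hat U(m)/\bar v
\]
satisfies $|e_k|\lesssim\epsilon^2$. In all cases $|e_k|\lesssim\log n_k$. The event $\epsilon>\bar v/10$ has probability $\lesssim(\log n_k)^4/n_k^2$, and $1\{|m|>\log n_k-1\}\lesssim n_k^{-2}$. Integrating over $b$ gives $E|e_k|\le C/n_k$.

Across studies, the terms $\hat U(m)/\bar v$ are independent and centered, with variance $O(1/n)$. Therefore
\[
K^{-1/2}\sum_k(\check\theta_k-\beta_1)=K^{-1/2}\sum_k\mu_k+O_p(n^{-1/2}+K^{1/2}/n).
\]
The remainder vanishes when $K=o(n^2)$, and $\sqrt K(\hat\gamma-\gamma)\to0$ in probability by Lemma \ref{lem:nu}.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.

Chen, D.-G., Liu, D., Min, X. and Zhang, H. (2020). Relative efficiency of using summary versus individual data in random-effects meta-analysis. \emph{Biometrics} 76, 1319--1329.

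Fu, C., Zhou, S., Huang, X., Short, N. J., Ravandi-Kashani, F. and Berry, D. A. (2022). Evidence synthesis with reconstructed survival data. arXiv:2201.00281.

Gao, Z., Mo, H. and Lyu, Z. (2026). Asymptotic theory for restricted maximum likelihood estimators in generalized linear mixed models. arXiv:2609.13862.

Gouri\'eroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. \emph{Journal of Applied Econometrics} 8, S85--S118.

Guyot, P., Ades, A. E., Ouwens, M. J. N. M. and Welton, N. J. (2012). Enhanced secondary analysis of survival data: reconstructing the data from published Kaplan--Meier survival curves. \emph{BMC Medical Research Methodology} 12, 9.

Hanada, K. (2026). Functional meta-analysis of survival curves across reporting formats and time points. arXiv:2610.27601.

Jiang, J., Wand, M. P. and Bhaskaran, A. (2022). Usable and precise asymptotics for generalized linear mixed model analysis and design. \emph{Journal of the Royal Statistical Society B} 84, 55--82.

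Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. \emph{Annals of Statistics} 16, 483--520.

Lin, D. Y. and Zeng, D. (2010). On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. \emph{Biometrika} 97, 321--332.

Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. \emph{Journal of the National Cancer Institute} 22, 719--748.

Owen, R. K. and Abrams, K. R. (2026). Meta-analysis and network meta-analysis of time-to-event outcomes with non-proportional hazards: a Bayesian time-varying hazard ratio approach. arXiv:2605.20567.

Struthers, C. A. and Kalbfleisch, J. D. (1986). Misspecified proportional hazard models. \emph{Biometrika} 73, 363--369.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

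Zeng, D. and Lin, D. Y. (2015). On random-effects meta-analysis. \emph{Biometrika} 102, 281--294.

\endgroup
\end{document}
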